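\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sJ}{\mathsf{J}}

\begin{document}

\begin{center}
{\Large\textbf{On Feynman-Kac Formulae Lagged in Space and Time:\\[3pt]
One-Walker Estimation for Large, Strongly Clustering Systems}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lagged Feynman-Kac estimators correct the population bias of Diffusion Monte Carlo (DMC) by keeping the weights of the last few time steps. For a system of $d$ sites they can need exponentially many samples in $d$, whatever the lag and the number of walkers. We introduce a lag in space and time, measured by the length of a spanning tree. The resulting estimator uses only the site energies of one stationary walker, with no resampling. We work on a $D$-dimensional torus and assume that the joint cumulants of order $j$ of these energies have size $\delta^j$ and decay exponentially in the tree length. If $\delta$ is below a constant independent of $d$ and the model is translation invariant, then $n+\mathcal{O}(\log(nd))$ steps give the log-eigenvalue per site with error $\mathcal{O}((nd)^{-1/2+C\delta^{2/(D+1)}})$. For budgets polynomial in $d$, the correction $\delta^{2/(D+1)}$ to the Monte Carlo exponent is minimax optimal up to a constant factor, among all algorithms that propagate and resample whole walkers. Without translation invariance, and for $\delta$ small in terms of $\rho>0$, the total log-eigenvalue is obtained to accuracy $\epsilon\le1$ in $\mathcal{O}((d/\epsilon^2)^{1+\rho})$ steps. For arbitrary $\delta$ the cost remains polynomial if the partition function is also zero-free near the coupling interval.
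\end{abstract}

\section{Introduction}

Many computations in quantum physics and in rare-event simulation reduce to finding the growth rate of a Feynman-Kac formula. One is given a Markov chain $(X_t)$ on a space $\mathsf{E}$, with initial law $\eta_0$ and kernel $M$, and a positive potential $G$. The target is
\begin{equation}\label{eq:lambda}
\log\lambda=\lim_{t\to\infty}\frac1t\log\EE\Big[\prod_{p=0}^{t-1}G(X_p)\Big].
\end{equation}
Under the usual stability conditions, $\lambda$ is the leading eigenvalue of $Q(x,dy)=G(x)M(x,dy)$. In physics, $M$ is the dynamics guided by a trial wavefunction, $-\log G$ is the local energy accumulated in one step, and $-\log\lambda$ is the ground-state energy multiplied by the time step.

Diffusion Monte Carlo (DMC) approximates $\lambda$ with $N$ interacting walkers and has a bias of order $1/N$. The classical remedy weights each measurement by the mean potentials of the preceding $l$ steps \cite{heth,unr}. With one walker this is the pure DMC method of \cite{cc}. Awadelkarim, Caffarel, Del Moral and Jasra \cite{acdj} formalized the remedy as a \emph{lagged} Feynman-Kac formula. They proved that its long-time bias decays exponentially in $l$, and concluded that a long run with few walkers is enough. Del Moral, Gerber and Jasra \cite{dgj} have since obtained sharper bounds, valid on non-compact spaces.

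These results concern a fixed model. The population bias is most damaging, however, when the physical system is large, so that $\log G$ is a sum of $d$ site contributions. Even a trial function that is very accurate per site then produces weights whose variance is exponential in $d$. Nemec \cite{nemec} gave numerical evidence that the cost of DMC grows at least exponentially in $\sqrt d$; see also \cite{bm}. The lag does not remove this obstacle (Proposition \ref{prop:wall}). We ask whether a run with few walkers can still deliver $\lambda$ at nearly the ordinary Monte Carlo cost when $d$ is large.

The logarithm of the one-walker lagged estimator expands as a sum of empirical cumulants, one for each group of space-time points whose times differ by at most $l$. In a large system almost all of these groups are widely scattered, and they contribute only noise. One could restrict the weight to a space-time box of side $l$. In $D$ space dimensions its variance is then exponential in $l^{D+1}$, which is superpolynomial in $1/\epsilon$ when $l$ is of order $\log(1/\epsilon)$. We instead keep a group when it has a \emph{spanning tree of length at most $l$}. For a single site this is the usual lag.

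\subsection{Summary of Main Results and Article Structure}

We assume that the chain is stationary and that the site energies have the strong clustering property (A1) of Section \ref{sec:ass}. Its parameter $\delta$ measures the fluctuations of the energy \emph{per site}. No smallness of the total fluctuation is required. We prove the following.
\begin{itemize}
\item For small $\delta$ and translation invariant models, one walker estimates $d^{-1}\log\lambda$ from $n$ time windows with error $\mathcal{O}((nd)^{-1/2+C\delta^{2/(D+1)}})$. Without translation invariance, and for $\delta$ small in terms of $\rho$, accuracy $\epsilon\le 1$ in $\log\lambda$ takes $\mathcal{O}((d/\epsilon^2)^{1+\rho})$ steps. These are Theorem \ref{thm:upper} and Corollary \ref{cor:cost}. Corollary \ref{cor:obs} treats ground-state observables.
\item For large $d$, every algorithm that makes $n\le e^{\sqrt d}$ moves of whole walkers has worst-case error at least of order $(nd)^{-1/2}d^{c\delta^{2/(D+1)}}$ under (A1). This holds for any population size, resampling rule and post-processing. For small $\delta$ and polynomial budgets it matches the upper bound, apart from the constant in the exponent. These are Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}.
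\item For any $\delta$, under the additional zero-freeness assumption (A2), the error per site is $\mathcal{O}(n^{-c})$ uniformly in $d$. This is Theorem \ref{thm:strong}.
\end{itemize}

Several ingredients come from earlier work. Expanding the energy in cumulants along a trial walk is the stochastic perturbation theory of \cite{ch,bmrep,baroni}. Tree decay of cumulants goes back to \cite{dis}. Truncated cluster expansions give polynomial algorithms when the model is known explicitly \cite{pr}; for recent randomized versions for quantum systems, see \cite{mann,sa}. The analytic continuation in Theorem \ref{thm:strong} is Barvinok's interpolation method \cite{barv}. Localization in space is also the principle of the block particle filter \cite{rvh}, whose error bound grows exponentially with the block volume.

Here $M$ is accessible only through simulation, and all clusters are estimated from the same trajectory. The contributions are the estimator, the control of its statistical error to all orders uniformly in $d$, and the matching lower bound.

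Section \ref{sec:fk} describes the models and algorithms. Section \ref{sec:est} defines the estimator and Section \ref{sec:main} gives the results. The appendices verify the assumptions for three classes of models and contain the technical proofs.

\section{Feynman-Kac Formulae and Diffusion Monte Carlo}\label{sec:fk}

\subsection{Notation}

Let $D\ge1$ and let $\sS$ be a $D$-dimensional discrete torus with equal sides and $d$ sites. A \emph{point} is an element $u=(i,t)$ of the group $\sS\times\mathbb{Z}$. We write $|u-v|$ for the sup-norm distance. A set is \emph{connected} if it is connected by steps of length one. For a finite set $A$ of points, $\tau(A)$ is the least total edge length of a tree with vertex set $A$. Thus $\tau(A)$ is at least the diameter of $A$. Walking around a spanning tree of $\Gamma$ shows that
\begin{equation}\label{eq:tauGamma}
\tau(A)\le2|\Gamma|\quad\text{whenever $A\subset\Gamma$ and $\Gamma$ is connected.}
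\end{equation}

A \emph{multi-index} $\alpha$ is a finitely supported family $(\alpha_u)$ of non-negative integers. Its order is $|\alpha|=\sum_u\alpha_u$, and $z^\alpha=\prod_uz_u^{\alpha_u}$. We write $u\in\alpha$ if $\alpha_u\ge1$, $\tau(\alpha)$ for the tree length of the support, and $\alpha^v$ for the translate of $\alpha$ by $v$. The $\mathbb{L}_2$-norm is $\|\cdot\|_2$. Unless stated otherwise, positive constants $c,C,C_0,\dots$ depend only on $D$ and on the number $a$ in (A1). The values of $c$ and $C$ may change between lines.

\subsection{Extensive Feynman-Kac Models}

We suppose that $\eta_0M=\eta_0$ and extend the chain to a stationary one indexed by $\mathbb{Z}$. For real measurable functions $V_i$, put
$$
G(x)=\exp\Big\{\sum_{i\in\sS}V_i(x)\Big\},\qquad Y_{(i,t)}=V_i(X_t).
$$
We call the $Y_u$ site energies; the physical sign and the time step are absorbed in them. Define
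$$
Z_t(s)=\EE\Big[\prod_{p=0}^{t-1}G(X_p)^s\Big],\qquad f=\frac{\log\lambda}{d}=\lim_{t\to\infty}\frac{\log Z_t(1)}{td}.
$$
The limit will be shown to exist under the hypotheses of each theorem. We fix a subgroup $\sS_0\subset\sS$ of translations that preserve the law of the field $Y$. The choice $\sS_0=\{0\}$ is always allowed. The model is \emph{translation invariant} if $\sS_0=\sS$ is allowed.

\subsection{Diffusion Monte Carlo}\label{sec:dmc}

DMC starts with $N$ independent draws from $\eta_0$. At each step it selects $N$ walkers with probabilities proportional to $G$ and moves them with $M$. If $\eta_t^N$ is the empirical measure at time $t$, the lagged estimator of $\lambda$ studied in \cite{acdj} is
\begin{equation}\label{eq:old}
\widehat\lambda^{l,N}_n=\frac{\sum_{t=0}^{n-1}\prod_{p=t}^{t+l}\eta_p^N(G)}{\sum_{t=0}^{n-1}\prod_{p=t}^{t+l-1}\eta_p^N(G)}.
\end{equation}
The following elementary example shows the effect of system size.

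\begin{prop}\label{prop:wall}
Let $\mathsf{E}=\{-1,1\}^{\sS}$, let $M(x,\cdot)$ be uniform, and let $V_i(x)=bx_i$ with $b>0$, so that $f=\log\cosh b$. For any $(n,N,l)$,
$$
\mathbb{P}\big(d^{-1}\log\widehat\lambda_n^{l,N}\ge f/2\big)\le nN\exp\{-df^2/(8b^2)\}.
$$
\end{prop}

\begin{proof}
The estimator is a convex combination of the values of $G$ at $nN$ uniformly distributed states. Apply Hoeffding's inequality to each state and take a union bound.
\end{proof}

Our lower bound covers a much larger class of methods. A \emph{walker algorithm with budget $n$} knows $\mathsf{E}$ and the $V_i$, and makes $n$ calls. Each call returns either a fresh draw from $\eta_0$, or a fresh draw from $M(x,\cdot)$, where $x$ is any state returned earlier. The choice of each call and the final output are arbitrary, possibly randomized, functions of everything seen so far. This includes all selection, branching, population control and reweighting rules that do not use a formula for $M$. It excludes methods that evaluate the density of $M$ or assemble new states from pieces of old ones.

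\section{Numerical Estimator}\label{sec:est}

\subsection{Cumulant Expansion}

Suppose that the $Y_u$ have moments of all orders, and consider the formal series
$$
F(z)=\log\EE\Big[\exp\sum_uz_uY_u\Big]=\sum_{\alpha\ne0}F_\alpha z^\alpha .
$$
Then $F_\alpha\prod_u\alpha_u!$ is the joint cumulant of the $Y_u$, taken with multiplicities $\alpha_u$. Let $\cA_{j,l}$ be the set of multi-indices of order $j$ whose latest point is at time $0$ and which satisfy $\tau(\alpha)\le l$. Put
$$
f_j=\frac1d\sum_{\alpha\in\cA_{j,\infty}}F_\alpha,\qquad \nu_{j,l}=\frac{|\cA_{j,l}|}{d}.
$$

\begin{lem}\label{lem:count}
For any point $u$, any $j\ge1$ and any $\kappa\in(0,1]$,
$$
\sum_{\alpha\ni u,\ |\alpha|=j}e^{-\kappa\tau(\alpha)}\le\big(C\kappa^{-(D+1)}\big)^{j-1},
\qquad
\nu_{j,l}\le e^{\kappa l}\big(C\kappa^{-(D+1)}\big)^{j-1}.
$$
\end{lem}

\begin{proof}
Walking around a minimal tree lists the points of $\alpha$, with multiplicity, as $u_1=u,u_2,\dots,u_j$ with $\sum_p|u_{p+1}-u_p|\le2\tau(\alpha)$. The list determines $\alpha$, so the sum is at most $(\sum_ve^{-\kappa|v|/2})^{j-1}$. This gives the first bound. The second follows because each $\alpha\in\cA_{j,l}$ contains one of the $d$ points at time $0$.
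\end{proof}

\subsection{Tree Lagged Estimator}

Run one walker $X_0,\dots,X_{n+l-1}$ with kernel $M$. Let
$$
\mathsf{T}=\sS_0\times\{l,\dots,l+n-1\},\qquad m=|\mathsf{T}|=n|\sS_0|.
$$
Define empirical cumulants by
$$
\sum_{\alpha\ne0}\widehat F_\alpha z^\alpha=\log\Big(\frac1m\sum_{v\in\mathsf{T}}\exp\sum_uz_uY_{u+v}\Big),
$$
where $u$ ranges over $\sS\times\{-l,\dots,0\}$. The estimator with lag $l$ and order $k$ is
\begin{equation}\label{eq:new}
\widehat f=\sum_{j=1}^k\widehat f_j,\qquad \widehat f_j=\frac1d\sum_{\alpha\in\cA_{j,l}}\widehat F_\alpha .
\end{equation}

To relate this to \eqref{eq:old}, take $d=1$. Then $\cA_{j,l}$ consists of the multi-indices of order $j$ supported in $\{-l,\dots,0\}$ but not in $\{-l,\dots,-1\}$. Hence $\sum_j\widehat f_js^j$ is exactly the Taylor series of $\log\widehat\lambda_n^{l,1}$ for the potential $G^s$.

\section{Main Results}\label{sec:main}

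\subsection{Assumptions}\label{sec:ass}

\begin{itemize}
\item[\textbf{(A1)}] The $Y_u$ have moments of all orders. There are $a\in(0,1]$ and $\delta>0$ such that, for every point $u$ and every $j\ge2$,
$$
\sum_{\alpha\ni u,\ |\alpha|=j}|F_\alpha|\,e^{a\tau(\alpha)}\le\delta^j .
$$
\end{itemize}
This is a form of the strong cluster property of \cite{dis}. It concerns only the unweighted chain. Adding constants to the $V_i$ does not affect it, and multiplying them by $r>0$ multiplies $\delta$ by $r$. The second assumption is used only in Theorem \ref{thm:strong}. It excludes a phase transition, in the sense of Lee and Yang, as the potential is switched on.
\begin{itemize}
\item[\textbf{(A2)}] There are $r_0,B>0$ such that $Z_t(\mathrm{Re}\,s)\le e^{Btd}$ and $Z_t(s)\ne0$, for all $t\ge1$ and all $s$ in $\Omega=\{s\in\mathbb{C}:\mathrm{dist}(s,[0,1])<r_0\}$.
\end{itemize}

Write $\partial i$ for the set of sites within distance one of $i$. The next result is proved in Appendix \ref{app:models}.

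\begin{prop}\label{prop:models}
In each case below, (A1) holds with $\delta=Kb$, where $a$ and $K$ depend on neither $d$ nor $b$.
\begin{enumerate}
\item[(a)] \emph{Interacting local dynamics.} The space $\mathsf{E}$ is a product of standard Borel spaces indexed by $\sS$, and
$$
M(x,dy)=\prod_{i\in\sS}\ \sum_{I\subset\partial i}p_i(I)M_{i,I}(x_I,dy_i).
$$
Here the $M_{i,I}$ are Markov kernels, and the $p_i$ are probability vectors with $\sum_Ip_i(I)|I|\le1-\theta$ for a fixed $\theta>0$. Each $V_i$ depends only on $x_{\partial i}$, and $|V_i|\le b$.
\item[(b)] \emph{Quantum spins.} The state $X_t$ is the path on $(t-1,t]$ of $d$ independent spins, each flipping at rate one, and $V_i(X_t)=-\int_{t-1}^tU_i$. Here $U_i$ depends on the spins in $\partial i$ and $|U_i|\le b$. In this case $-\log\lambda$ is the lowest eigenvalue of $\sum_i(1-\sigma_i^x)+\sum_iU_i(\sigma^z)$.
\item[(c)] \emph{Harmonic crystals.} The chain is a centered Gaussian one on $\mathbb{R}^{\sS}$, whose coordinates satisfy $|\mathrm{Cov}(X_u,X_v)|\le K_0e^{-2a|u-v|}$ for fixed $K_0$ and $a\in(0,1]$. Each $V_i$ is a quadratic form in $x_{\partial i}$ with coefficients bounded by $b$.
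\end{enumerate}
In case (c), if $\sum_iV_i\le0$, then (A2) also holds for every $b$, with $r_0$ and $B$ independent of $d$.
\end{prop}

The model of Proposition \ref{prop:wall} belongs to case (a).

\subsection{The Effect of the Tree Lag}

\begin{lem}\label{lem:series}
Assume (A1). Let $f_{t,j}$ be the coefficient of $s^j$ in $(td)^{-1}\log Z_t(s)$. Then $f_{t,j}\to f_j$ as $t\to\infty$, and $|f_{t,j}|\le\delta^j$ for $j\ge2$. If $\delta<1$, then $f$ exists and equals $\sum_{j\ge1}f_j$.
\end{lem}

\begin{proof}
Let $\mathrm{sp}(\alpha)$ be the difference between the latest and earliest times in $\alpha$. By stationarity,
$$
f_{t,j}=\frac1d\sum_{\alpha\in\cA_{j,\infty}}\Big(1-\frac{\mathrm{sp}(\alpha)}t\Big)_+F_\alpha .
$$
The first two claims follow from (A1) and dominated convergence. The cumulant series of $\sum_{p<t}\log G(X_p)$ therefore converges for $|s|<1/\delta$. So does its exponential, which is the moment series. Hence $Z_t(s)=\exp(td\sum_jf_{t,j}s^j)$ on that disc. Take $s=1$ and let $t\to\infty$.
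\end{proof}

\begin{prop}\label{prop:order}
Assume (A1). There are $C_0,C$ such that, whenever $j=1$ or $m\ge C_0^j$,
$$
\|\widehat f_j-f_j\|_2\le\delta^je^{-al}+(C\delta)^j\Big(\sqrt{\frac{\nu_{j,l}}{nd}}+\frac{\nu_{j,l}}m\Big).
$$
\end{prop}

\begin{proof}
By (A1), the multi-indices with $\tau(\alpha)>l$ contribute at most $\delta^je^{-al}$ to $f_j$. For the others we use the Wick (or Appell) polynomials $H_\alpha$ of the field \cite{gs}, defined by
\begin{equation}\label{eq:wick}
\exp\Big\{\sum_uz_uY_u-F(z)\Big\}=1+\sum_{\alpha\ne0}H_\alpha z^\alpha .
\end{equation}
Put $\widehat H_\alpha=m^{-1}\sum_{v\in\mathsf{T}}H_{\alpha^v}$. Since $F_{\alpha^v}=F_\alpha$ for $v\in\mathsf{T}$,
\begin{equation}\label{eq:logH}
\sum_{\alpha\ne0}(\widehat F_\alpha-F_\alpha)z^\alpha=\log\Big(1+\sum_{\alpha\ne0}\widehat H_\alpha z^\alpha\Big).
\end{equation}
The set $\cA_{j,l}$ is invariant under spatial translations. The linear part of the error is therefore
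$$
\frac1d\sum_{\alpha\in\cA_{j,l}}\widehat H_\alpha=\frac1{nd}\sum_{t=l}^{l+n-1}\sum_{\alpha\in\cA_{j,l}}H_{\alpha^{(0,t)}} .
$$
The double sum runs over $nd\,\nu_{j,l}$ distinct multi-indices. By Lemma \ref{lem:wick}(i), the expression has norm at most $(7\delta)^j\sqrt{\nu_{j,l}/(nd)}$. Each remainder $\widehat F_\alpha-F_\alpha-\widehat H_\alpha$ vanishes if $j=1$. Otherwise it has norm at most $(C\delta)^j/m$, by Lemma \ref{lem:rem}. Summing the remainders completes the proof.
\end{proof}

\subsection{Non-Asymptotic Bounds}

\begin{theorem}\label{thm:upper}
There are $\delta_0,C>0$, depending only on $(D,a)$, with the following property. Assume (A1) with $\delta\le\delta_0$. Let $m\ge2$ and choose
$$
l=\lceil a^{-1}\log m\rceil,\qquad k=\Big\lceil\frac{2\log m}{\log(1/\delta)}\Big\rceil .
$$
Then
\begin{equation}\label{eq:upper}
\|\widehat f-f\|_2\le C\delta\Big(\frac{m^{C\delta^{2/(D+1)}}}{\sqrt{nd}}+\frac{m^{C\delta^{1/(D+1)}}}{m}\Big).
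\end{equation}
In particular, for a translation invariant model with $\sS_0=\sS$,
$$
\|\widehat f-f\|_2\le 2C\delta\,(nd)^{-1/2+C\delta^{2/(D+1)}} .
$$
\end{theorem}

\begin{proof}
Take $\delta_0\le\min(1/4,C_0^{-4})$. If $k\ge2$, then $k\le4\log m/\log(1/\delta)$, so $m\ge\delta^{-k/4}\ge C_0^k$. Proposition \ref{prop:order} thus applies to every $j\le k$. We have $e^{-al}\le1/m$ and $(2\delta)^k\le\delta^{k/2}\le1/m$. The deterministic errors from Lemma \ref{lem:series} and Proposition \ref{prop:order} are therefore bounded by
\begin{equation}\label{eq:s1}
\sum_{j\le k}j\delta^je^{-al}+\sum_{j>k}j\delta^j\le\frac{C\delta}m .
\end{equation}
The extra factors $j$, here and below, are kept for Corollary \ref{cor:obs}. By Lemma \ref{lem:count} there is a $C_1$ such that, for any $\kappa,\kappa'\in(0,1]$,
\begin{align}
\sum_{j\ge1}j(C\delta)^j\sqrt{\nu_{j,l}}&\le C\delta\,e^{\kappa l/2}\sum_{j\ge1}j\big(C_1\delta\,\kappa^{-(D+1)/2}\big)^{j-1},\label{eq:s2}\\
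\sum_{j\ge1}j(C\delta)^j\nu_{j,l}&\le C\delta\,e^{\kappa'l}\sum_{j\ge1}j\big(C_1\delta\,(\kappa')^{-(D+1)}\big)^{j-1}.\label{eq:s3}
\end{align}
Choose $\kappa=(2C_1\delta)^{2/(D+1)}$ and $\kappa'=(2C_1\delta)^{1/(D+1)}$, which are at most one if $\delta_0$ is small. Both series on the right then equal $4$. Also $e^{\kappa l}\le e\,m^{\kappa/a}$, and likewise for $\kappa'$. This proves \eqref{eq:upper}. For the last claim put $m=nd$, and decrease $\delta_0$ so that $C\delta_0^{1/(D+1)}\le1/2$.
\end{proof}

\begin{cor}\label{cor:cost}
For every $\rho>0$ there is a $\delta_1=\delta_1(D,a,\rho)>0$ such that the following holds under (A1) with $\delta\le\delta_1$. For any $\epsilon\in(0,1]$, the estimator with $\sS_0=\{0\}$ achieves $\|d\widehat f-\log\lambda\|_2\le\epsilon$ from
$$
n+l=\mathcal{O}\big((d/\epsilon^2)^{1+\rho}\big)
$$
steps of one walker. It is computed from the site energies in $\mathcal{O}(d\,n^{1+\rho})$ arithmetic operations. The implied constants depend only on $(D,a,\rho)$.
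\end{cor}

\begin{proof}
Here $m=n$. Put $n'=n^{1/(1+\rho)}$. For small $\delta_1$, \eqref{eq:upper} gives
$$
\|d\widehat f-\log\lambda\|_2\le C\big(\sqrt{d/n'}+d/n'\big).
$$
So it suffices to take $n'$ to be a large multiple of $d/\epsilon^2$.

The multi-indices can be enumerated through the lists in the proof of Lemma \ref{lem:count}, which obey the same counting bound. Each $\widehat F_\alpha$ is obtained from at most $2^k$ empirical moments by the moment-cumulant recursion, in $C^kn$ operations. For any $\kappa\in(0,1]$ the total is therefore at most $nd\,e^{\kappa l}(C\kappa^{-(D+1)})^k$. Take $\kappa=\min(1,a\rho/2)$. Then take $\delta_1$ small enough that the last factor is $\mathcal{O}(n^{\rho/2})$.
\end{proof}

In the model of Proposition \ref{prop:wall}, the plain time average already needs order $d/\epsilon^2$ steps to estimate the \emph{trial} energy $-\eta_0(\log G)$. For small $b$, Corollary \ref{cor:cost} gives the exact energy at almost that cost, whereas \eqref{eq:old} needs exponentially many samples.

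The same run also gives ground-state expectations, known in physics as pure estimates.

\begin{cor}\label{cor:obs}
Suppose that the hypotheses of Theorem \ref{thm:upper} hold, with the same $(a,\delta,\sS_0)$, for all the site potentials $V_i+\omega\varphi_i$ with $\omega\in[-1,1]$. Then $\partial_\omega\widehat f|_{\omega=0}$ estimates
$$
\lim_{t\to\infty}\frac1{Z_t(1)}\,\EE\Big[\frac1{td}\sum_{p=0}^{t-1}\sum_{i\in\sS}\varphi_i(X_p)\ \prod_{p=0}^{t-1}G(X_p)\Big]
$$
with the error bound \eqref{eq:upper}.
\end{cor}

\begin{proof}
The quantities $f_{t,j}$, $f_j$ and $\widehat f_j$ are polynomials in $\omega$ of degree at most $j$. For such a polynomial $P$, Bernstein's inequality gives $|P'(0)|\le j\sup_{[-1,1]}|P|$. By duality it also holds for $\mathbb{L}_2$-valued polynomials. The expression under the limit is $\sum_j\partial_\omega f_{t,j}|_{\omega=0}$, which tends to $\sum_j\partial_\omega f_j|_{\omega=0}$ by dominated convergence. Differentiation multiplies each error bound of order $j$ by at most $j$, and \eqref{eq:s1}--\eqref{eq:s3} include this factor.
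\end{proof}

\subsection{Optimality of the Exponent}

The exponent in Theorem \ref{thm:upper} has a simple interpretation. Suppose that the successive points of a group are at distance about $R$. Each new point has about $R^{D+1}$ possible positions, and it multiplies the variance of the corresponding term by about $\delta^2$. The total variance therefore starts to grow when $R$ reaches $\delta^{-2/(D+1)}$, and a tree of length $l$ has room for $l/R$ such points. The next theorem shows that no walker algorithm avoids this loss.

\begin{theorem}\label{thm:lower}
Let $a\in(0,1]$. There is a $c=c(D,a)>0$ with the following property. Let $\delta\in(0,1)$, $d\ge d_0(D,a,\delta)$ and $1\le n\le e^{\sqrt d}$. Then there are two translation invariant models satisfying (A1) with parameters $(a,\delta)$, with the same finite $\mathsf{E}$ and the same $V_i$, such that the output $\widetilde f$ of any walker algorithm with budget $n$ satisfies
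$$
\mathbb{P}\Big(|\widetilde f-f|\ge\frac{d^{\,c\delta^{2/(D+1)}}}{\sqrt{nd}}\Big)\ge\frac14
$$
for at least one of them.
\end{theorem}

\begin{proof}
The two models are constructed in Appendix \ref{app:lower}, and they satisfy (A1) by Lemma \ref{lem:class}. By Lemma \ref{lem:gap}, their values of $f$ differ by at least twice the displayed threshold. By Lemma \ref{lem:kl} and Pinsker's inequality, the two laws of $\widetilde f$ are within $1/2$ in total variation. The events that $\widetilde f$ is closer than the threshold to the first value and to the second value are disjoint. Their probabilities under the respective models therefore sum to at most $3/2$. This is Le Cam's two-point argument \cite[Chapter 2]{tsy}.
\end{proof}

Let $\mathcal{R}(n,d)$ be the smallest worst-case $\mathbb{L}_2$-error for $f$ that a walker algorithm with budget $n$ can achieve. The worst case is over translation invariant models satisfying (A1) with given $(a,\delta)$.

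\begin{cor}\label{cor:minimax}
Let $\delta\le\delta_0$ and $q\ge1$. For all sufficiently large $d$ and all $n$ with $C\log d\le n\le d^q$,
$$
d^{\,c\delta^{2/(D+1)}}\le\sqrt{nd}\ \mathcal{R}(n,d)\le d^{\,Cq\delta^{2/(D+1)}} .
$$
The upper bound is attained by one walker without resampling.
\end{cor}

\begin{proof}
The lower bound follows from Theorem \ref{thm:lower} after decreasing $c$. For the upper bound, apply Theorem \ref{thm:upper} with $\lfloor n/2\rfloor$ windows. The lag is at most $n/2$ because $n\ge C\log d$. Constant factors are absorbed in the powers of $d$ when $d$ is large.
\end{proof}

\begin{rem}
The states of the two models in Theorem \ref{thm:lower} record $\mathcal{O}(\log d)$ past configurations. The lower bound is thus a statement about the class (A1). We do not claim it for the smaller classes of Proposition \ref{prop:models}.
\end{rem}

\subsection{Strong Potentials}

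When $\delta$ is large, the series $\sum_jf_j$ may diverge. Under (A2) it can be resummed as in \cite{barv}. Let $\psi$ be the conformal map from the unit disc onto $\Omega$ with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $x_0=\psi^{-1}(1)$ lies in $(0,1)$. Writing $[x^i]$ for the coefficient of $x^i$, set
$$
w_{j,k}=\sum_{i=j}^kx_0^i\,[x^i]\psi(x)^j,\qquad \widehat f^{\,\psi}=\sum_{j=1}^kw_{j,k}\widehat f_j .
$$

\begin{theorem}\label{thm:strong}
Assume (A1), with any $\delta$, and (A2). Then $f$ exists. For $m\ge2$ there are choices of $k$ and $l$, both $\mathcal{O}(\log m)$, such that
$$
\|\widehat f^{\,\psi}-f\|_2\le Cm^{-c}.
$$
Here the constants depend only on $(D,a,\delta,r_0,B)$. In particular, $\log\lambda$ can be estimated to accuracy $\epsilon$ with a number of steps and of arithmetic operations polynomial in $d$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
The function $(td)^{-1}\log Z_t(\psi(x))$ is analytic on the unit disc, vanishes at $0$ and has real part at most $B$. By Carath\'eodory's inequality its Taylor coefficients have modulus at most $2B$. Evaluating at $x_0$ gives
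$$
\Big|\frac{\log Z_t(1)}{td}-\sum_{j\le k}w_{j,k}f_{t,j}\Big|\le\frac{2Bx_0^{k+1}}{1-x_0}.
$$
This holds for every $k$, and $f_{t,j}\to f_j$. Hence $f$ exists, and the same bound holds for $|f-\sum_{j\le k}w_{j,k}f_j|$.

Cauchy's estimate gives $|w_{j,k}|\le(1+r_0)^j/(1-x_0)$. Apply Proposition \ref{prop:order} and Lemma \ref{lem:count} with $\kappa=1$, and use $nd\ge m$. For some $K\ge\max(C_0,2)$ and all $m\ge K^k$ we obtain
$$
\|\widehat f^{\,\psi}-f\|_2\le Cx_0^k+K^k\big(e^{-al}+e^lm^{-1/2}\big).
$$
Let $k\ge0$ be the largest integer with $(K/x_0)^{(1+1/a)k}\le\sqrt m$, and let $l=\lceil a^{-1}k\log(K/x_0)\rceil$. Each term is then at most $Cx_0^k\le Cm^{-c}$. With $\sS_0=\{0\}$, the operation count in the proof of Corollary \ref{cor:cost} is $nd\,e^lC^k=d\,n^{\mathcal{O}(1)}$.
\end{proof}

\appendix

\section{Models Satisfying the Assumptions}\label{app:models}

We use the cluster expansion of Koteck\'y and Preiss \cite{kp}, in the form of \cite[Theorem 1]{uel}. Let $w(\Gamma)$ be complex weights on countably many finite non-empty sets. Suppose that $\bar w\ge|w|$ satisfies $\sum_\Gamma\bar w(\Gamma)e^{a|\Gamma|}<\infty$ and
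\begin{equation}\label{eq:kp}
\sum_{\Gamma\ni u}\bar w(\Gamma)e^{a|\Gamma|}\le a\quad\text{for every }u .
\end{equation}
Then the sum of $\prod w(\Gamma)$ over all finite families of disjoint sets equals
$$
\exp\Big\{\sum_{q\ge1}\sum_{\Gamma_1,\dots,\Gamma_q}\phi(\Gamma_1,\dots,\Gamma_q)\prod_{i=1}^qw(\Gamma_i)\Big\}.
$$
The coefficients $\phi$ are symmetric and do not depend on $w$. They vanish unless the overlap graph of the $\Gamma_i$ is connected. Moreover, for each $\Gamma_1$,
\begin{equation}\label{eq:kp2}
\sum_{q\ge1}q\sum_{\Gamma_2,\dots,\Gamma_q}|\phi(\Gamma_1,\dots,\Gamma_q)|\prod_{i=2}^q\bar w(\Gamma_i)\le e^{a|\Gamma_1|}.
\end{equation}

We combine this with a backward exploration of the kind used in perfect simulation \cite{glo}. Let $(\zeta_u)$ be independent random variables. Suppose that $\zeta_u$ determines a finite set $\sJ_u$ of points, with $\sJ_u\cup\{u\}$ connected. For a finite set $A$, let $\sC(A)$ be the smallest set that contains all points within distance one of $A$, and that contains $\sJ_v$ whenever it contains $v$. Then $\sC(A)=\bigcup_{u\in A}\sC(u)$ and each $\sC(u)$ is connected. The event $\{\sC(u)=\Gamma\}$ depends only on $(\zeta_v)_{v\in\Gamma}$.

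\begin{lem}\label{lem:explore}
Let $a\in(0,1]$ and $x>0$, and suppose that $\EE[e^{x(|\sJ_u|-1)}]\le e^{-4a}$ for all $u$. Then the sets $\sC(u)$ are almost surely finite. Suppose also that $|Y_u|\le b$, and that on each event $\{\sC(u)=\Gamma\}$ the variable $Y_u$ is a function of $(\zeta_v)_{v\in\Gamma}$. Then (A1) holds with $\delta=Kb$, where $K=K(D,a,x)\ge1$.
\end{lem}

\begin{proof}
Reveal the $\zeta_v$, $v\in\sC(A)$, one at a time. Let $W_q$ be the number of points found but not yet revealed after $q$ steps. Revealing $v$ increases $W_q$ by at most $|\sJ_v|-1$. So $\exp(xW_q+4aq)$, stopped when $W_q=0$, is a supermartingale. Fatou's lemma gives
\begin{equation}\label{eq:vol}
\EE\big[e^{4a|\sC(A)|}\big]\le K_1^{|A|},\qquad K_1=e^{3^{D+1}x}.
\end{equation}

Restrict to finitely many variables $z_u$, and expand
$$
\EE\Big[\exp\sum_uz_uY_u\Big]=\sum_A\EE\Big[\prod_{u\in A}(e^{z_uY_u}-1)\Big].
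$$
Call $A$ \emph{linked} if the overlap graph of the random sets $\sC(u)$, $u\in A$, is connected. Split each $A$ into its maximal linked parts, and sum over their explored sets. These sets are disjoint, so the expectation factorizes. The result is the sum over families of disjoint connected sets with weights
$$
w(\Gamma)=\sum_{A\ne\emptyset}\EE\Big[\prod_{u\in A}(e^{z_uY_u}-1)\,;\ A\text{ linked},\ \sC(A)=\Gamma\Big].
$$

Give power series the submultiplicative norm $\|g\|=\sum_\alpha|g_\alpha|(Kb)^{-|\alpha|}$. Then $\|e^{z_uY_u}-1\|\le e^{1/K}-1\le2/K$. Put $\bar w(\Gamma)=\|w(\Gamma)\|e^{2a|\Gamma|}$. By \eqref{eq:tauGamma}, \eqref{eq:vol} and Lemma \ref{lem:count},
$$
\sum_{\Gamma\ni u}\bar w(\Gamma)e^{a|\Gamma|}\le\sum_{A\ne\emptyset}\Big(\frac{2K_1}K\Big)^{|A|}e^{-a\tau(A\cup\{u\})/2}\le\sum_{i\ge1}\Big(\frac{CK_1}K\Big)^i .
$$
This is at most $a$ for large $K$, which is \eqref{eq:kp}. The sum over all $\Gamma$ is finite, because each $\Gamma$ of non-zero weight contains one of the finitely many points that carry a variable.

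The expansion therefore represents $F(z)$ for $|z_u|\le1/(Kb)$, and it converges in norm by \eqref{eq:kp2}. A monomial $z^\alpha$ in one of its terms is supported in the connected set $\bigcup_i\Gamma_i$, so $\tau(\alpha)\le2\sum_i|\Gamma_i|$. Using the symmetry of $\phi$ and \eqref{eq:kp2},
$$
\sum_{\alpha\ni u}|F_\alpha|(Kb)^{-|\alpha|}e^{a\tau(\alpha)}\le\sum_{\Gamma_1\ni u}\bar w(\Gamma_1)e^{a|\Gamma_1|}\le1 .
$$
This bound does not depend on the finite set of variables, and (A1) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:models}]
(a) Let $\zeta_{(i,t)}$ consist of a set $I$ with law $p_i$ and a uniform variable used to sample from $M_{i,I}$. Put $\sJ_{(i,t)}=I\times\{t-1\}$. Since $|I|\le3^D$, we have $\EE[e^{x(|I|-1)}]\le1-\theta x+Cx^2$ for $x\le1$, with $C=C(D)$. So the first hypothesis of Lemma \ref{lem:explore} holds, with $x$ and $a$ depending on $(D,\theta)$. As the explorations are finite, the stationary chain is unique and each $Y_u$ is determined by the variables in $\sC(u)$. The lemma applies.

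(b) Realize each spin by redrawing it uniformly at rate two. Let $\zeta_{(i,t)}$ record the times and values of the redraws of spin $i$ in $(t-1,t]$. Put $\sJ_{(i,t)}=\{(i,t-1)\}$ if there is no redraw, and $\sJ_{(i,t)}=\emptyset$ otherwise. Lemma \ref{lem:explore} applies with $x=1$ and a small absolute constant $a$. The spins have generator $\sum_i(\sigma_i^x-1)$. The statement about $\lambda$ follows from the Feynman-Kac formula and the Perron-Frobenius theorem.

(c) Write $Y_u=X^\top W_uX$, where the symmetric matrix $W_u$ is supported within distance one of $u$. Let $\Sigma$ be the space-time covariance matrix. The joint cumulant of $Y_{u_1},\dots,Y_{u_j}$ is
$$
\mathrm{cum}(u_1,\dots,u_j)=2^{j-1}\sum_\pi\mathrm{tr}\big(W_{u_1}\Sigma W_{u_{\pi(2)}}\Sigma\cdots W_{u_{\pi(j)}}\Sigma\big),
$$
where $\pi$ ranges over the permutations of $\{2,\dots,j\}$. Each trace has modulus at most $(K'b)^je^{-2a\ell_\pi}$. Here $K'=K'(D,K_0)$, and $\ell_\pi$ is the length of the path $u_1,u_{\pi(2)},\dots,u_{\pi(j)}$, which is at least the tree length. The sum in (A1) is therefore at most
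$$
\frac1{(j-1)!}\sum_{u_2,\dots,u_j}|\mathrm{cum}(u,u_2,\dots,u_j)|\,e^{a\tau(\{u,u_2,\dots,u_j\})}\le(2K'b)^j\Big(\sum_ve^{-a|v|}\Big)^{j-1}.
$$
If $\sum_iV_i\le0$, then $Z_t(s)=\prod_{q=1}^{td}(1+s\mu_q)^{-1/2}$ with $0\le\mu_q\le K''b$. The constant $K''$ is independent of $(t,d)$, since the matrices involved have bounded absolute row sums. So (A2) holds with $r_0=1/(2K''b)$ and $B=1$.
\end{proof}

\section{Moment Bounds for Wick Polynomials}

Throughout this appendix we assume (A1). The distance between two multi-indices is the distance between their supports.

\begin{lem}\label{lem:wick}
(i) For any finite set $\mathcal{B}$ of multi-indices of order $j\ge1$,
$$
\Big\|\sum_{\alpha\in\mathcal{B}}H_\alpha\Big\|_2\le(7\delta)^j|\mathcal{B}|^{1/2}.
$$
(ii) Let $q\ge2$, and let $\alpha_1,\dots,\alpha_q$ be non-zero multi-indices of total order $g$. Put $R=\max_i\min_{i'\ne i}\mathrm{dist}(\alpha_i,\alpha_{i'})$. Then
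$$
\Big|\EE\Big[\prod_{i=1}^qH_{\alpha_i}\Big]\Big|\le(2eq\delta)^ge^{-aR}.
$$
\end{lem}

\begin{proof}
Take $q$ families of variables $z^{(1)},\dots,z^{(q)}$. By \eqref{eq:wick}, $\EE[\prod_iH_{\alpha_i}]$ is the coefficient of $\prod_i(z^{(i)})^{\alpha_i}$ in $e^J$, where
$$
J=F(z^{(1)}+\dots+z^{(q)})-\sum_{i=1}^qF(z^{(i)}).
$$
The series $J$ consists of those monomials of its first term that involve at least two families. For such a monomial $\mu$, let $J_\mu$ be its coefficient, $|\mu|$ its degree and $\tau(\mu)$ the tree length of its points. The coefficients of $(z^{(1)}+\dots+z^{(q)})^\alpha$ sum to $q^{|\alpha|}$. With $r=1/(2q\delta)$, (A1) gives for every finite set $A$
\begin{equation}\label{eq:J}
\sum_{\mu\text{ meeting }A}|J_\mu|\,r^{|\mu|}e^{a\tau(\mu)}\le|A|\sum_{j\ge2}2^{-j}\le|A| .
\end{equation}

(i) Take $q=2$ and fix $\alpha$ of order $j$. Suppose that a product of monomials of $J$ equals $(z^{(1)})^\alpha(z^{(2)})^{\alpha'}$. Every factor contains a variable of the first family, so every factor meets the support of $\alpha$. Expanding $e^J$ and using \eqref{eq:J},
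$$
\sum_{\alpha'}\big|\EE[H_\alpha H_{\alpha'}]\big|\,r^{|\alpha|+|\alpha'|}\le e^j .
$$
Hence $\sum_{|\alpha'|=j}|\EE[H_\alpha H_{\alpha'}]|\le(16e\delta^2)^j\le(7\delta)^{2j}$. Now sum over $\alpha\in\mathcal{B}$.

(ii) Suppose that a product of monomials of $J$ equals $\prod_i(z^{(i)})^{\alpha_i}$. Every factor meets the union of the supports, which has at most $g$ points. Let $i$ attain the maximum that defines $R$. Some factor $\mu$ involves family $i$ and another family, so $\tau(\mu)\ge R$. Expanding $e^J$ and using \eqref{eq:J} gives $|\EE[\prod_iH_{\alpha_i}]|\,r^ge^{aR}\le e^g$.
\end{proof}

The next proof sorts terms by their largest gap, a standard device for weakly dependent sums \cite{dl}.

\begin{lem}\label{lem:rem}
There are $C_0,C$ such that, if $|\alpha|=j\ge2$ and $m\ge C_0^j$, then
$$
\|\widehat F_\alpha-F_\alpha-\widehat H_\alpha\|_2\le\frac{(C\delta)^j}m .
$$
\end{lem}

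\begin{proof}
By \eqref{eq:logH},
\begin{equation}\label{eq:remexp}
\widehat F_\alpha-F_\alpha-\widehat H_\alpha=\sum_{p=2}^j\frac{(-1)^{p-1}}p\sum_{\substack{\alpha_1+\dots+\alpha_p=\alpha\\ \alpha_i\ne0}}\ \prod_{i=1}^p\widehat H_{\alpha_i}.
\end{equation}
The inner sum has at most $p^j$ terms. Fix one of them and set $\alpha_{p+i}=\alpha_i$. By Lemma \ref{lem:wick}(ii), with $q=2p$ and $g=2j$,
$$
\Big\|\prod_{i=1}^p\widehat H_{\alpha_i}\Big\|_2^2\le\frac{(4ep\delta)^{2j}}{m^{2p}}\sum_{v\in\mathsf{T}^{2p}}e^{-aR(v)},
$$
where $R(v)$ is the number $R$ for the translates $\alpha_i^{v_i}$.

We count the $v$ with $R(v)=R$. Join $i$ to $i'$ when the two translates are within distance $R$. This graph on $2p$ vertices has no isolated vertex, so it has a rooted spanning forest with at most $p$ roots. There are at most $(2p)^{2p}$ rooted forests. At a root there are $m$ choices for $v_i$. At any other vertex there are at most $j^2(2R+1)^{D+1}$ choices once the parent is placed. Using $p\le j$,
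$$
\sum_ve^{-aR(v)}\le m^p(2pj^2)^{2p}\sum_{R\ge0}(2R+1)^{2p(D+1)}e^{-aR}\le m^p\big(Cj^{D+4}\big)^{2p}.
$$
Since $p^2\le e^p$, the norm of \eqref{eq:remexp} is at most
$$
(4e\delta)^j\sum_{p=2}^jp^{2j}\Big(\frac{Cj^{D+4}}{\sqrt m}\Big)^p\le(4e\delta)^j\sum_{p\ge2}\Big(\frac{C_2^j}{\sqrt m}\Big)^p .
$$
With $C_0=4C_2^2$, the last series is at most $2C_2^{2j}/m$.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

\subsection{The Two Models}

Let $x=4a+\log2$, and let $K=K(D,a,x)$ be as in Lemma \ref{lem:explore}. Set
$$
b=\frac\delta K,\quad \vartheta=\tanh b,\quad R=\big\lceil(2/\vartheta)^{2/(D+1)}\big\rceil,\quad h=\Big\lfloor\frac{\log d}{20(D+1)R}\Big\rfloor,\quad L=hR .
$$
Throughout, $d$ is large in terms of $(D,a,\delta)$. In particular $h\ge1$, and the side of the torus exceeds $L$.

Let $\mathcal{P}$ be the family of sets
$$
\{v_1,\ v_1+v_2,\ \dots,\ v_1+\dots+v_h\},\qquad v_1,\dots,v_h\in\{1,\dots,R\}^{D+1}.
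$$
Each is an $h$-point subset of $\{1,\dots,L\}^{D+1}$. The time coordinates increase strictly, so the set determines $(v_1,\dots,v_h)$. Hence
$$
P:=|\mathcal{P}|=R^{(D+1)h}\le e^{(D+1)L}\le d^{1/20}.
$$
For a field of signs $y$, define
$$
g_u(y)=\frac1P\sum_{A\in\mathcal{P}}\prod_{v\in A}y_{u-v}\in[-1,1].
$$
If the signs are independent and fair, the products are orthonormal, so $\EE[g_u^2]=1/P$.

A \emph{layer} is an element of $\{-1,1\}^{\sS}$, and a state in $\mathsf{E}$ consists of the last $L$ layers. The kernel $M_\beta$ drops the oldest layer and appends a new one, whose entries are independent with means $\beta g_u(y)$. The function $V_i$ is $b$ times entry $i$ of the newest layer. For $0\le\beta<1$ the chain is irreducible. We call its stationary version \emph{model $\beta$}, and write $f^\beta$ for its value of $f$. This model is translation invariant. We compare model $0$ with model $\beta$, where
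\begin{equation}\label{eq:beta}
\beta=\sqrt{\frac P{14\,ndL}}\le d^{-19/40}.
\end{equation}

We use the following representation. Each point $u$ independently carries a fair sign $\xi_u$, a uniform set $A_u\in\mathcal{P}$, and a mark that is present with probability $\beta$. These three independent variables form $\zeta_u$. Put $y_u=\xi_u$ if $u$ is unmarked, and $y_u=\prod_{v\in A_u}y_{u-v}$ if $u$ is marked. This update has kernel $M_\beta$.

\subsection{Technical Results}

\begin{lem}\label{lem:class}
Both models satisfy (A1) with parameters $(a,\delta)$.
\end{lem}

\begin{proof}
If $u$ is unmarked, let $\sJ_u=\emptyset$. If $u$ is marked, let $\sJ_u$ consist of the points other than $u$ on a path of at most $L$ steps from $u$ through $u-A_u$. Since $x<5$ and $L\le(\log d)/40$, we have $\beta e^{xL}\le1$. Therefore
$$
\EE[e^{x(|\sJ_u|-1)}]\le e^{-x}(1+\beta e^{xL})\le2e^{-x}=e^{-4a}.
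$$
By Lemma \ref{lem:explore} the explorations are finite. So the recursion for $y$ terminates and constructs the stationary chain. The same lemma, applied to $Y_u=by_u$, gives (A1) with parameter $Kb=\delta$. The argument also covers $\beta=0$.
\end{proof}

\begin{lem}\label{lem:gap}
There is a $c=c(D,a)>0$ such that $f^\beta-f^0\ge2d^{\,c\delta^{2/(D+1)}}/\sqrt{nd}$ for all large $d$.
\end{lem}

\begin{proof}
Clearly $f^0=\log\cosh b$. In model $\beta$, condition on the layers before time $0$. The signs at times $0,\dots,t-1$ then have density $\prod_u(1+\beta y_ug_u(y))$ with respect to independent fair signs. The conditional expectation of $\exp(b\sum_uy_u)$ is thus
$$
(\cosh b)^{td}\ \EE_\vartheta\Big[\prod_u\big(1+\beta y_ug_u(y)\big)\Big],
$$
where under $\EE_\vartheta$ these signs are independent with mean $\vartheta$. If the time of $u$ is at least $L$, then $\EE_\vartheta[y_ug_u]=\vartheta^{h+1}$. Apply Jensen's inequality and $\log(1+r)\ge r-r^2$ for $|r|\le1/2$. Letting $t\to\infty$ gives
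$$
f^\beta-f^0\ge\beta\vartheta^{h+1}-\beta^2 .
$$
The choice of $R$ gives $\vartheta^h\ge2^hP^{-1/2}$. For large $d$, \eqref{eq:beta} gives $\beta\le\vartheta P^{-1/2}/2$. Hence
$$
f^\beta-f^0\ge\frac{\beta\vartheta\,2^h}{2\sqrt P}=\frac{\vartheta\,2^h}{2\sqrt{14\,ndL}} .
$$
Finally $R\le C\delta^{-2/(D+1)}$, so $2^h\ge\frac12d^{\,2c\delta^{2/(D+1)}}$ for some $c=c(D,a)>0$. For large $d$, half of this exponent absorbs $\vartheta$, $\sqrt L$ and the numerical constants.
\end{proof}

It remains to show that the two models are hard to distinguish. An algorithm could try to select states on which the $g_u$ are unusually large. In a large system, no state it can reach is much more informative than a typical one.

\begin{lem}\label{lem:kl}
Let $d$ be large and $n\le e^{\sqrt d}$. For any walker algorithm with budget $n$, the law of its transcript under model $\beta$ has Kullback-Leibler divergence at most $1/2$ from its law under model $0$.
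\end{lem}

\begin{proof}
We use the chain rule over the calls. A sign of mean $r$ has divergence at most $r^2$ from a fair sign. Define $\Xi_u=1$ if some point of $u-\{1,\dots,L\}^{D+1}$ is marked, and $\Xi_u=g_u(\xi)^2$ otherwise. Then
\begin{equation}\label{eq:Xi}
g_u(y)^2\le\Xi_u\le1,\qquad \EE[\Xi_u]\le\frac1P+\beta L^{D+1}\le\frac2P .
\end{equation}

\emph{Draws from $\eta_0$.} Under model $0$ such a draw is uniform. Under model $\beta$, condition on the layers that precede the $L$ returned ones. By convexity this can only increase the average divergence. By \eqref{eq:Xi}, the call therefore contributes at most $2Ld\beta^2/P$.

\emph{Moves.} Under model $\beta$, give each call its own independent copy of the field $\zeta$ in advance. A move uses the layer of $\zeta$ at time $0$. A draw from $\eta_0$ builds the stationary field from $\zeta$ and returns its layers at times $-L+1,\dots,0$. Every returned layer is thus associated with one of $nL$ independent layers of $\zeta$, and it agrees with the signs $\xi$ of that layer at all unmarked sites.

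Any state available to the algorithm is associated with an ordered $L$-tuple $\mathbf{t}$ of distinct layers among these. For a fixed tuple, define $\Xi_i(\mathbf{t})$ as above for each site $i$ of the next layer. It satisfies \eqref{eq:Xi}. The conditional divergence of any move is then at most $\beta^2\Xi^*$, where
$$
\Xi^*=\max_{\mathbf{t}}\sum_{i\in\sS}\Xi_i(\mathbf{t}).
$$

For fixed $\mathbf{t}$, the variable $\Xi_i(\mathbf{t})$ depends only on the sites within distance $L$ of $i$. Greedy colouring splits $\sS$ into $\chi\le(4L+1)^D$ classes, in each of which these variables are independent. H\"older's inequality across the classes, together with $e^r\le1+2r$ on $[0,1]$, gives
$$
\EE\Big[\exp\Big(\frac1\chi\sum_i\Xi_i(\mathbf{t})\Big)\Big]\le\exp\Big(\frac{4d}{\chi P}\Big).
$$
There are at most $(nL)^L$ tuples. By Jensen's inequality,
$$
\EE[\Xi^*]\le\frac{4d}P+\chi L\log(nL)\le\frac{5d}P .
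$$
The last step holds for large $d$, because $\log n\le\sqrt d$, $L\le\log d$ and $d/P\ge d^{19/20}$.

Summing over the $n$ calls, the divergence is at most
$$
n\beta^2\Big(\frac{2Ld}P+\frac{5d}P\Big)\le\frac{7\,ndL\beta^2}P=\frac12 .\qedhere
$$
\end{proof}

\end{document}
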